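# A Short Proof of the Ockham Efficiency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's Ockham efficiency theorem says that a convergent method has optimal worst-case errors, retractions, and retraction times in every empirical complexity class just in case it accepts only uniquely simplest answers and keeps them while they remain so. This paper gives a short proof of the theorem in its general form, in which complexity is defined by the patterns of answers that nature can force. The main step is to force a pattern on a deliberately reticent method and to read off the number of effects from the maximality of the pattern. A single cost formula then yields necessity and sufficiency. One of Kelly's four axioms is never used, and it turns out to follow from the other three.

## 1 The Efficiency Puzzle

Why should a method that aims at the truth favor simple answers? Kelly (2007a) replies that doing so minimizes the cost of getting there. The intuition is brief. Nature can withhold new phenomena until a convergent method accepts the simplest answer, and can then reveal them one at a time, extracting a retraction for each. A method that begins with a complex answer suffers all those retractions and one more.

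The proof is not brief. Kelly first treats a problem in which the relevant phenomena, or *effects*, are stipulated. He then defines effects from the structure of an arbitrary problem and proves the theorem again, using four axioms and thirteen lemmas. The difficulty is that nature must extract $n$ arbitrarily late retractions while presenting *exactly* $n$ effects. Kelly builds the required world one effect at a time, and his monotonicity axiom guarantees that the next step is available.

Related results use other notions of complexity. Luo and Schulte (2005) characterize mind-change optimal learners by topological accumulation order. Later versions of the efficiency theorem (Kelly 2007b, 2008), including the extension to random methods (Kelly and Mayo-Wilson 2010), start from a given collection of effects. As far as I know, Kelly's original argument is the only earlier proof of the general theorem considered here.

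The proof below does without the stepwise construction. Silence a given method except when it gives a uniquely simplest answer that it has given many times before. The silenced method still converges, so nature can force a whole pattern on it, by the very definition of forcing. If the pattern is maximal, no surplus effect can have occurred along the way, since it would allow another answer to be inserted into the pattern. A second saving comes from noticing that the cost comparisons depend on a single number, equal to 0, 1, or 2. They are carried out once, for the example and the general case together.

The definitions and the theorem are Kelly's. So are the easy upper bound in proposition 1, the repaired strategy in proposition 3, and the devices of splicing solutions and prefixing patterns in the two lemmas (cf. his lemmas 2 and 3). Waiting for a method to converge before surprising it is an idea from Putnam (1965) and Gold (1967). No earlier result is assumed.

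## 2 Effects and Simplest Answers

A *problem* is a pair $(K,\Pi)$, where $K$ is a set of infinite input sequences, called *worlds*, and $\Pi$ is a partition of $K$ into *answers*. The answer true in $w$ is $T_w$. The letters $d,e,x$ range over finite initial segments of worlds. Write $\le$ for "is an initial segment of" and $*$ for concatenation. The *stage* of $e$ is its length, $e_-$ is non-empty $e$ without its last entry, and $(e,d]=\{x: e<x\le d\}$.

A *strategy* $\sigma$ maps each $e$ to an answer or to '?', which is not an answer. It is a *solution* iff its outputs converge to $T_w$ in each world $w$.

A *complexity measure* assigns natural numbers $c(e)$ so that $c(e)\le c(d)$ whenever $e\le d$. Put $c(w)=\sup_{e<w}c(e)$, and call $d$ an *effect stage* iff $c(d)>c(d_-)$. The *complexity classes* and the set of *simplest answers* at $e$ are

$$C_e(n)=\{w>e: c(w)=c(e)+n\},\qquad S_e=\{T_w: w\in C_e(0)\}.$$

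Immediately from these definitions:

$$\text{if } e\le d \text{ and } c(d)=c(e)+n, \text{ then } C_d(0)\subseteq C_e(n);\ \text{ if also } n=0, \text{ then } S_d\subseteq S_e. \tag{1}$$

The problem is *nested* iff each $S_e$ is a singleton. At $e$, strategy $\sigma$ is:

- *Ockham* iff $\sigma(e)$ is '?' or belongs to $S_e$;
- *strongly Ockham* iff $\sigma(e)$ is '?' or $S_e=\{\sigma(e)\}$;
- *stalwart* iff $S_e=\{\sigma(e_-)\}$ implies $\sigma(e)=\sigma(e_-)$ (vacuously so for empty $e$);
- *normal* iff it is both stalwart and strongly Ockham.

The running example is the *effect accounting problem*. A world is an ascending, eventually constant sequence of finite subsets of a denumerable set $E$. The question is which set is the limit. The complexity $c(e)$ is the number of members of $E$ that have appeared in $e$.

## 3 Costs and Efficiency

Strategy $\sigma$ *errs* when it outputs a false answer, and *retracts* at $e$ iff $\sigma(e_-)$ is an answer and $\sigma(e)\ne\sigma(e_-)$. The cost $\lambda(\sigma,w)$ of a solution in $w$ is the pair $(q,r)$, where $q$ counts its errors and $r$ lists the stages of its retractions in order. One has $(q,r)\le(q',r')$ iff $q\le q'$ and $r$ is bounded, entry by entry, by a sub-sequence of $r'$.

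The best sub-sequence to use is a tail of $r'$. So if lists are aligned at the right and padded on the left with $-1$, the order is simply coordinatewise. Kelly's worst-case bounds are the coordinatewise suprema, with $\omega$ for an unbounded coordinate, and they too are compared coordinatewise. Define

$$\lambda_e(\sigma,n)=\sup_{w\in C_e(n)}\lambda(\sigma,w).$$

Empty classes favor no one, so in what follows $n$ ranges over the numbers with $C_e(n)\neq\emptyset$.

A *rival* of $\sigma$ at $e$ is a solution that agrees with $\sigma$ at each $d<e$. At $e$, solution $\sigma$ is:

- *efficient* iff $\lambda_e(\sigma,n)\le\lambda_e(\sigma',n)$ for each rival $\sigma'$ and each $n$;
- *weakly beaten* iff some rival $\sigma'$ has $\lambda_e(\sigma',n)\le\lambda_e(\sigma,n)$ for each $n$, strictly for some $n$;
- *strongly beaten* iff some rival $\sigma'$ has $\lambda_e(\sigma',n)<\lambda_e(\sigma,n)$ for each $n$.

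## 4 Three Facts about Simplicity

Say that $\sigma$ is *$N$-settled* at $d$ iff $S_d=\{\sigma(d)\}$ and $\sigma$ has given that answer at least $N$ times before $d$. The stage of $d$ is then at least $N$. The argument requires just three facts.

**F1 (existence).** Each $S_e$ is non-empty. In each world $w$, $S_d=\{T_w\}$ for all but finitely many $d<w$.

**F2 (defeat).** If $S_{d_-}=\{T\}$ and $d$ is an effect stage, then $T\notin S_d$.

**F3 (delay).** If $C_e(n)\ne\emptyset$, then for each solution $\sigma$ and each $N$ there are $e\le d_0<\dots<d_n$ such that $\sigma$ is $N$-settled at each $d_i$, the answers $\sigma(d_i)$ are distinct, and $c(d_i)=c(e)+i$.

By (1) and F1, only an effect stage can disturb a uniquely simplest answer:

$$\text{if } S_{d_-}=\{T\} \text{ and } d \text{ is not an effect stage, then } S_d=\{T\}. \tag{2}$$

In the effect accounting problem, the only simplest answer is that nothing new will appear. So that problem is nested and satisfies F1 and F2. For F3, repeat the current set until $\sigma$ is $N$-settled. Then, $n$ times over, add one new member of $E$ and wait until $\sigma$ is $N$-settled again.

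## 5 Efficiency Is Equivalent to Ockham's Razor

This section assumes only F1–F3. Fix $e$, of stage $j$, and a solution $\sigma$. Let $r$ list the retractions of $\sigma$ before stage $j$. Let $q_0$ be the greatest number of errors that $\sigma$ commits before stage $j$ in a world of $C_e(0)$, and let $q_n=\omega$ for $n>0$. Writing $\omega^{(n)}$ for $n$ copies of $\omega$, put

$$
\begin{aligned}
B_n(0)&=(q_n,\ r*\omega^{(n)}),\\
B_n(1)&=(q_n,\ r*(j)*\omega^{(n)}),\\
B_n(2)&=(q_n,\ r*(j+1)*\omega^{(n)}).
\end{aligned}
$$

These bounds are the same for all rivals of $\sigma$, and $B_n(0)<B_n(1)<B_n(2)$. The *grade* of $\sigma$ at $e$ is 2 if $\sigma$ is not Ockham at $e$. Otherwise it is 1 if $\sigma$ retracts at $e$, and 0 if not.

**Proposition 1 (grade determines cost)** *If solution $\sigma$ has grade $\gamma$ at $e$, then $\lambda_e(\sigma,n)\ge B_n(\gamma)$. Equality holds if $\sigma$ is normal from $e$ onward.*

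**Proof.** Given $N$, take $d_0,\dots,d_n$ from F3 and choose $w\in C_{d_n}(0)\subseteq C_e(n)$. In $w$, $\sigma$ makes the retractions in $r$, and it retracts later than stage $N$ in each of the $n$ intervals $(d_i,d_{i+1}]$. If $\gamma=1$, it also retracts at $e$. If $\gamma=2$, it also retracts in $(e,d_0]$, since $\sigma(d_0)\in S_{d_0}\subseteq S_e$ whereas $\sigma(e)$ is an answer outside $S_e$. For $n>0$ it errs at least $N$ times in $w$, since $\sigma(d_0)\ne\sigma(d_n)=T_w$. For $n=0$ its worst-case errors are at least $q_0$ by definition. Since $N$ is arbitrary, the lower bound follows.

Now let $\sigma$ be normal from $e$ onward, so that $\gamma\le1$. If $\sigma$ retracts $T$ at $d>e$, then $S_{d_-}=\{T\}\ne S_d$, so $d$ is an effect stage by (2). Hence $\sigma$ retracts at most $n$ times after $e$ in each world of $C_e(n)$. If $w\in C_e(0)$, then $T_w\in S_d$ whenever $e\le d<w$, so $\sigma$ never errs in $w$ from $e$ onward. Thus $\lambda_e(\sigma,n)\le B_n(\gamma)$. $\dashv$

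It remains to compare grades.

**Proposition 2 (normality implies efficiency)** *Let solution $\sigma$ be normal from $e$ onward. If the problem is nested, or if $\sigma$ is strongly Ockham at each $d<e$, then $\sigma$ is efficient from $e$ onward.*

**Proof.** The hypotheses pass to extensions of $e$, so by proposition 1 it suffices that no rival has a lower grade at $e$. That is trivial if $\sigma$ has grade 0. Otherwise $\sigma$ has grade 1 and retracts some $T$ at $e$, so $S_e\ne\{T\}$ by stalwartness. Then $T\notin S_e$. This is immediate in the nested case, and in the other case it follows from $S_{e_-}=\{T\}$, (2), and F2. So each rival either retracts $T$ at $e$ or fails to be Ockham there, and has grade at least 1. $\dashv$

Let $\sigma^e$ be the strategy that, at each $d\ge e$, outputs the uniquely simplest answer if there is one and '?' if not, and that agrees with $\sigma$ elsewhere. It is normal from $e$ onward, and by F1 it is a rival of $\sigma$ at $e$.

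**Proposition 3 (violators are beaten)** *Let $\sigma$ be a solution.*

1. *If $\sigma$ is not Ockham or not stalwart at $e$, then $\sigma$ is strongly beaten at $e$.*
2. *If $\sigma$ is strongly Ockham at each $d<e$ but not at $e$, then $\sigma$ is weakly beaten at $e$.*

**Proof.** For part 1, if $\sigma$ is not Ockham at $e$, its grade is 2 and that of $\sigma^e$ is at most 1. If $\sigma$ is not stalwart at $e$, its grade is at least 1 and that of $\sigma^e$ is 0. Apply proposition 1.

For part 2, $\sigma^e$ does at least as well as $\sigma$ in each class, by proposition 2. Since $\emptyset\ne S_e\ne\{\sigma(e)\}$, the answer $\sigma(e)$ is false in some world of $C_e(0)$, where $\sigma$ must retract it after stage $j$. The worst-case errors of $\sigma$ over $C_e(0)$ are at least $q_0$, so

$$\lambda_e(\sigma,0)\ge B_0(2)>B_0(1)\ge\lambda_e(\sigma^e,0).\quad\dashv$$

**Corollary 1 (efficiency characterized)** *Let $\sigma$ be a solution.*

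1. *In a nested problem, the following are equivalent when each is required from $e$ onward: $\sigma$ is stalwart and Ockham; $\sigma$ is efficient; $\sigma$ is not weakly beaten; $\sigma$ is not strongly beaten.*
2. *In general, the following are equivalent: $\sigma$ is always stalwart and strongly Ockham; $\sigma$ is always efficient; $\sigma$ is never weakly beaten.*
3. *Some solution is always stalwart and strongly Ockham.*

**Proof.** An efficient solution is not weakly beaten, and a strongly beaten solution is weakly beaten because $C_e(0)\ne\emptyset$. Propositions 2 and 3 close both cycles of implications, since the two Ockham properties coincide in nested problems. For part 3, take $\sigma^e$ with $e$ empty. $\dashv$

This settles the effect accounting problem (Kelly's propositions 1 and 2 and his corollary 1).

## 6 The General Setting and Its Axioms

Now let $(K,\Pi)$ be arbitrary. A *pattern* is a non-empty, finite sequence of answers without immediate repetitions. For sequences, $b\subseteq g$ means that $b$ is a sub-sequence of $g$. Pattern $g$ is *forcible* at $e$ iff for each solution there is $d>e$ such that $g$ is a sub-sequence of that solution's outputs from $e$ to $d$, inclusive. A pattern forcible at $d$ is plainly forcible at each $e\le d$, and the one-term pattern $(T_w)$ is forcible at each $e<w$.

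Let $\Delta_e$ consist of the patterns $b$ that are forcible at $e$ and *backwards-maximal* there, meaning that

$$b\subseteq g \text{ implies } b\le g,\quad\text{for each } g \text{ forcible at } e.$$

Non-empty $d$ is an *effect* iff there is a pattern $u$ such that $u*b\in\Delta_{d_-}$ for all $b\in\Delta_d$. Let $c(e)$ be the number of effects $d\le e$. The effect stages are then exactly the effects, and the definitions of sections 2 and 3 apply.[^1] Kelly assumes the following.

**Axiom 1 (well-foundedness)** *Each pattern forcible at $e$ is a sub-sequence of a member of $\Delta_e$.*

**Axiom 2 (acyclicity)** *No forcible pattern contains an answer twice.*

**Axiom 3 (monotonicity)** *If $(T_0,\dots,T_m)\in\Delta_e$ and $m\ge1$, then $(T_1,\dots,T_m)\in\Delta_d$ for some $d>e$ such that $(e,d]$ contains exactly one effect.*

**Axiom 4 (solvability)** *Some solution is always strongly Ockham.*

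## 7 The General Argument

For each effect $d$, fix a pattern $u$ witnessing that it is one, and call the first answer in $u$ the *label* of $d$. The *trace* $t(e,d)$ is the sequence of labels of the effects in $(e,d]$, in order. Two lemmas in the appendix show that the label of $d$ is simplest at $d_-$, and that $t(e,d)*g$ is forcible at $e$ whenever $g$ is forcible at $d$. So each effect adds an answer to a forcible pattern, which is why maximality bounds the number of effects. The appendix draws the following conclusion.

**Proposition 4 (the three facts hold in general)** *Axioms 1, 2, and 4 imply F1–F3.*

**Corollary 2 (Ockham efficiency theorem)** *Propositions 1–3 and corollary 1 hold in every problem satisfying axioms 1, 2, and 4.*

This includes all of Kelly's general results. His proposition 3 is contained in proposition 2 above,[^2] his propositions 4 and 5 in proposition 3, and his corollaries 2, 3, and 4 are the three parts of corollary 1. The next result is not needed for the theorem, but it explains why one axiom could be ignored.

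**Proposition 5 (monotonicity is redundant)** *Axioms 1, 2, and 4 imply axiom 3.*

## 8 Conclusion

The efficiency theorem divides into a claim about nature and a claim about costs. Nature can extract $n$ arbitrarily late retractions from any solution within any non-empty class $C_e(n)$. A normal solution suffers no more than that, so whether it beats a rival depends on what the two do at the present stage.

Kelly asks how far his axioms can be weakened. Proposition 5 shortens the list, although it does not enlarge the class of problems covered. The remaining three axioms are all used here, and I make no claim about problems that violate them or about Kelly's informal extensions to stochastic and statistical inference.

## 10 Appendix: Proofs of Propositions 4 and 5

Axioms 1, 2, and 4 are assumed in both appendices.

**Proof of proposition 4.** *F1.* Each $S_e$ is non-empty by lemma 1. In world $w$, the solution given by axiom 4 outputs $T_w$ at all but finitely many $d<w$, and $S_d=\{T_w\}$ whenever it does.

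*F2.* If $d$ is an effect and $S_{d_-}=\{T\}$, then $d$ has label $T$ by lemma 1. If $T$ were in $S_d$, then $(T)$ would be forcible at $d$, and lemma 2 would make $(T,T)$ a forcible pattern, which is impossible.

*F3.* Choose $w\in C_e(n)$ and $d$ with $e\le d<w$ such that $(e,d]$ contains $n$ effects. By lemma 2, the pattern $t(e,d)*T_w$, of length $n+1$, is forcible at $e$. So axiom 1 provides

$$b=(T_0,\dots,T_m)\in\Delta_e\quad\text{with } m\ge n.$$

Let $\tau$ agree with $\sigma$ where $\sigma$ is $N$-settled, and output '?' elsewhere. By F1, $\sigma$ is $N$-settled from some stage onward in each world, so $\tau$ is a solution. Forcing $b$ on $\tau$ yields $e\le d_0<\dots<d_m$ at which $\sigma$ is $N$-settled, with $\sigma(d_i)=T_i$ and $S_{d_i}=\{T_i\}$.

Since $T_i\ne T_{i+1}$, statement (2) shows that $(d_i,d_{i+1}]$ contains an effect, and that the first such effect $x$ has $S_{x_-}=\{T_i\}$. Its label is $T_i$, by lemma 1. Hence

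$$b\subseteq t(e,d_m)*T_m.$$

The right side is forcible at $e$ by lemma 2, so by maximality $b$ is an initial segment of it. Both sides end in $T_m$, which occurs only once by axiom 2, so the two sides are equal. Thus the $m$ effects just found are the only ones in $(e,d_m]$, and $c(d_i)=c(e)+i$ for each $i$. The $T_i$ are distinct by axiom 2, so $d_0,\dots,d_n$ are as required. $\dashv$

**Proof of proposition 5.** Let $b=(T_0,\dots,T_m)\in\Delta_e$ and $b'=(T_1,\dots,T_m)$. The last two paragraphs of the preceding proof, applied to this $b$ with any solution and any $N$, give

$$t(e,d_1)=(T_0),\qquad t(d_1,d_m)*T_m=b'.$$

So $(e,d_1]$ contains exactly one effect, and $b'$ is forcible at $d_1$ by lemma 2. Suppose that $b'\subseteq g$ and $g$ is forcible at $d_1$. Then $T_0*g$ is forcible at $e$ by lemma 2, and it contains $b$. Hence $b\le T_0*g$, so $b'\le g$. Thus $b'\in\Delta_{d_1}$. $\dashv$

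## 11 Appendix: Two Lemmas

**Lemma 1 (first answers are simplest)** *If $b\in\Delta_e$ begins with $T$, then $T\in S_e$. Consequently, each $S_e$ is non-empty, and the label of an effect $d$ belongs to $S_{d_-}$.*

**Proof.** Pattern $b$ is not forcible at any effect $x>e$. For otherwise $t(e,x)*b$ is forcible at $e$ by lemma 2 below, so $b\le t(e,x)*b$. Then the non-empty trace $t(e,x)$ begins with $T$, and $T$ occurs twice, contrary to axiom 2. So for each effect $x>e$, choose a solution $\sigma_x$ whose outputs from $x$ onward never contain $b$ as a sub-sequence.

Take any solution and alter it at each $d\ge e$ as follows. If $(e,d]$ contains an effect, output $\sigma_x(d)$, where $x$ is the first one. If not, keep the original output, except that $T$ is replaced by '?'. From $e$ onward, the altered strategy cannot begin $b$ before the first effect and cannot produce $b$ from that effect on. Since $b$ is forcible at $e$, the altered strategy is not a solution. But it converges to the truth in each world outside $T\cap C_e(0)$. So $T\cap C_e(0)\ne\emptyset$, which means that $T\in S_e$.

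Each $\Delta_e$ is non-empty, by axiom 1 applied to a one-term pattern. Hence $S_e\ne\emptyset$. Likewise $\Delta_d\ne\emptyset$, so the label of an effect $d$ begins a member of $\Delta_{d_-}$ and belongs to $S_{d_-}$. $\dashv$

**Lemma 2 (traces are forcible)** *If $e\le d$ and $g$ is forcible at $d$, then $t(e,d)*g$ is a pattern forcible at $e$.*

**Proof.** By induction, it suffices to treat $e=d_-$. If $d$ is not an effect, the trace is empty and the claim is trivial. Otherwise let $u$ be the witness fixed for $d$, and use axiom 1 to find $b$ with $g\subseteq b\in\Delta_d$. Then $t(e,d)*g\subseteq u*b\in\Delta_e$. This sub-sequence of $u*b$ is a pattern by axiom 2, and any solution that produces $u*b$ produces it. $\dashv$

[^1]: Kelly calls $T$ simplest at $e$ iff it minimizes $c(T,e)$, the least value of $c(w)-c(e)$ over worlds $w\in T$ that extend $e$. (The display in his section 8 omits the restriction to such worlds, but his section 9 and his proofs use it.) This agrees with membership in $S_e$ because $C_e(0)\neq\emptyset$. Lemma 1 proves that, using axiom 4 only for the existence of some solution.

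[^2]: The second clause of Kelly's proposition 3 reads "Ockham" where its heading, its proof, and his corollary 3 require "strongly Ockham". The strong version is necessary, by part 2 of proposition 3 above.
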